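# Compiling Bayesian Network Classifiers in Time Polynomial in the Size of Their Decision Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for compiling a general Bayesian network classifier into a decision graph are exponential in the number of features, even when the graph is small. We give a deterministic algorithm whose guarantee depends on the graph that it returns. For networks of bounded treewidth and cardinality, with hidden variables and multiple classes allowed, it always returns the exact reduced ordered decision diagram. For all but a δ fraction of thresholds, it runs in time polynomial in the input size, in 1/δ, and in the size of that diagram. For every threshold, it is polynomial in the largest diagram that occurs within distance δ. When the network decomposes along binary variables, no thresholds need to be excluded. With ternary variables some exclusion is necessary unless P = NP. Under the randomized Exponential Time Hypothesis, our exponent of 1/δ is optimal up to a constant factor.

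## 1 Introduction

A Bayesian network classifier defines a discrete function from instances to classes. Once this function is represented by an Ordered Decision Diagram (ODD), many explanation and verification queries can be answered efficiently. Compilers into ODDs were first developed for naive Bayes classifiers (Chan and Darwiche 2003) and latent trees (Shih, Choi, and Darwiche 2018).

Shih, Choi, and Darwiche (2019) treat general networks by arranging the features into blocks separated by binary variables. Their main result (Theorem 3) compiles a two-class classifier into an ODD with $O(2^{w_\pi})$ nodes in time $O(PT+w_\pi2^{w_\pi})$. Here $P$ is the total number of block states and $T$ is the cost of inference. The width $w_\pi$ is half the number of features even for the most favorable families they consider. Zhang and Darwiche (2026) allow several classes and general jointree separators, and compile into circuits. Their compiler is much faster in experiments, but its guarantee is again exponential in the number of features.

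These bounds depend only on the structure of the network, and they can be far larger than the output. One ODD reported in the 2019 paper has 47 nodes and took over three hours to compile. It is therefore natural to ask for time polynomial in the size $S$ of the reduced ODD. Abío et al. (2012) proved such a bound for a single linear inequality, which corresponds to naive Bayes. They use a cache of intervals, as the 2019 algorithm does, and this relies on summarizing the observed features by one number. For richer models, one can learn the diagram with the help of a SAT solver (Shih, Darwiche, and Choi 2019). For fully observed networks of bounded treewidth, one can also compute an approximate diagram (Chubarian and Turán 2020; Chubarian, Joyce, and Turán 2025). We know of no earlier exact compiler with an output-polynomial guarantee for hidden separators having more than two states.

We obtain such a guarantee. For $K$ classes, and blocks arranged along a chain or a tree of separators with at most $d$ states, our algorithm returns the reduced ODD in time

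$$T\cdot P^{O(1)}\cdot (N/\delta)^{O(d)}\cdot (2S)^{O(K)}$$

for all but a $\delta$ fraction of thresholds, where $N$ measures the input. The structural quantity $2^{w_\pi}$ is thus replaced by the actual output size, and neither the separators nor the class need to be binary. The network parameters are arbitrary, and the output is exact at every threshold.

We do not optimize the degree of the polynomial. Where the 2019 theorem applies and $S$ is close to $2^{w_\pi}$, its bound is the smaller one, and interleaving the two algorithms attains the better of the two.

Section 2 fixes notation, and Section 3 introduces the decompositions we use. Section 4 shows how to test a diagram against a classifier on few instances. Section 5 presents the algorithm and its bounds, and Section 6 gives lower bounds. Section 7 concludes. All proofs are in the Appendix.

## 2 Background

### Bayesian Network Classifiers

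A classifier is a Bayesian network with rational parameters, a class variable $C$ with states $1,\dots,K$, and features $\mathbf X$. Every variable has at least two states. An instance $\mathbf x$ is *possible* if $Pr(\mathbf x)>0$. Given a *threshold* $t\in\mathbb R^K$, the *score* of class $c$ on a possible instance is

$$s_c(\mathbf x)=Pr(c\mid\mathbf x)-t_c .$$

The decision function $F_t$ returns the first class of maximum score. On impossible instances it returns a separate label $\bot$. The choice $t=0$ selects a most probable class. For $K=2$, the choice $t=(\theta,1-\theta)$ gives the usual rule $Pr(1\mid\mathbf x)\ge\theta$. Thresholds given as input are rational and lie in $[0,1]^K$.

We write $T\ge1$ for the time needed to compute the exact probability of a partial instantiation of the network.

### Ordered Decision Diagrams

An ODD is a decision graph that tests features in a fixed order and has labels at its sinks. For a given order, each function has a unique smallest ODD, called *reduced*, which can be obtained from any other in polynomial time (Bryant 1986). We write $S(t)$ for the number of nodes, including sinks, in the reduced ODD of $F_t$.

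The order is divided into consecutive *blocks* $\mathbf X_1,\dots,\mathbf X_m$, which may be single features. If block $i$ has $p_i$ instantiations, we put $P=\sum_i p_i$ and $M=\prod_i p_i$. A *prefix* $\mathbf u$ of length $k$ instantiates the first $k$ blocks, and a *suffix* $\mathbf v$ instantiates the others. Let $W(t)$ be the maximum, over $k$, of the number of distinct functions $F_t(\mathbf u\,\cdot)$ with $\mathbf u$ of length $k$. Then $W(t)\le\min\{S(t),M\}$.

Intermediate results are stored as *layered diagrams*. These have layers $0,\dots,m$, with a single root in layer $0$ and the sinks in layer $m$. A node in layer $k-1$ has one edge into layer $k$ for each instantiation of $\mathbf X_k$. The *width* is the size of the largest layer. With sinks $0$ and $1$, such a diagram represents a set of instances. Diagrams can be combined by the product construction, which multiplies their widths.

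## 3 Split Trees

We first generalize block orderings to trees and to larger separators. Closely related trees are used by Zhang and Darwiche (2026).

**Definition 1** *Let $(\mathbf Y,\mathbf Z)$ partition the features. A set of variables $\mathbf H$ **splits off** $\mathbf Y$ if $Pr(c,\mathbf y,\mathbf z\mid\mathbf h)=Pr(\mathbf y\mid\mathbf h)Pr(c,\mathbf z\mid\mathbf h)$ whenever $Pr(\mathbf h)>0$.*

The set $\mathbf H$ may contain features or the class. Define the vector $\alpha(\mathbf y)$ by $\alpha_{\mathbf h}(\mathbf y)=Pr(\mathbf y,\mathbf h)$. Taking $Pr(\cdot\mid\mathbf h)=0$ when $Pr(\mathbf h)=0$, we have

$$Pr(c,\mathbf y,\mathbf z)=\sum_{\mathbf h}\alpha_{\mathbf h}(\mathbf y)\,Pr(c,\mathbf z\mid\mathbf h).\tag{1}$$

**Definition 2** *A **split tree** is a rooted full binary tree whose leaves are the blocks. Each internal node $\nu$ other than the root carries a set $\mathbf H_\nu$ that splits off the features below $\nu$. The tree has **dimension** $d\ge2$ if each $\mathbf H_\nu$ has at most $d$ instantiations. It has **spread** $r$ if the blocks below each node form at most $r$ runs of consecutive blocks. It is **narrow** if each $\mathbf H_\nu$ contains at most one variable that is not a feature, and that variable is binary.*

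In a block ordering of Shih, Choi, and Darwiche (2019), every proper suffix of blocks is split off by one binary variable. This gives a narrow, right-linear split tree with $d=2$ and $r=1$. Small blocks may be unavailable in that model even at treewidth two. Split trees do not have this limitation.

**Proposition 1** *Suppose that all variables have at most $q$ states, and that a tree decomposition of the moral graph of width $w$ is given. In polynomial time one can find a feature order and a split tree with single-feature blocks, dimension $q^{w+1}$ and spread $1$. If the decomposition also covers the edges $X_iX_{i+1}$ of a prescribed feature order, the same tree has spread at most $w+2$ for that order.*

From now on the input consists of a classifier, a threshold, ordered blocks and a split tree. We let $N$ be its bit length plus $d$.

## 4 Representative Instances

A compiler must decide whether a node built for one prefix can be reused for another. Section 6 shows that this is hard for $d\ge3$, even if the node is a sink. We will use an approximate test whose precision increases as compilation proceeds.

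For a set $A$ of instances, let $\mathrm{osc}_A(g)$ be the largest difference between two values of $g$ on possible instances in $A$.

**Lemma 1** *Let $A$ be given by a layered diagram of width at most $\omega\ge2$, and let $0<\eta\le1$. In time $T\,(P\omega^r)^{O(1)}(N/\eta)^{O(d)}$ one can list a subset $R\subseteq A$ with the following property. Each $\mathbf x\in A$ has a representative $\mathbf x'\in R$ that is possible exactly when $\mathbf x$ is. If both are possible, then*

$$|g(\mathbf x)-g(\mathbf x')|\le\eta\cdot\mathrm{osc}_A(g)$$

*for every linear combination $g$ of the posteriors $Pr(c\mid\cdot)$.*

The proof groups vectors by magnitude, as in the approximation scheme for MAP of de Campos (2011). It then rounds them in a barycentric spanner (Awerbuch and Kleinberg 2008), in the spirit of the coresets of Agarwal, Har-Peled, and Varadarajan (2004). The error is relative to the variation *within* $A$. Hence, once a diagram confines the posteriors to a tiny range, we can resolve them further at polynomial cost.

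The diagrams that do the confining are defined next. The *deficit* of class $c$ is

$$\Delta_c(\mathbf x)=\max_{c'}s_{c'}(\mathbf x)-s_c(\mathbf x),$$

and is $\infty$ on impossible instances. Fix an integer $Q\ge2$.

**Definition 3** *A **filter at scale** $\varepsilon$ is a list of sets $A_1,\dots,A_K$ such that, for each class $c$ and possible instance $\mathbf x$,*

$$\Delta_c(\mathbf x)\le\varepsilon\ \Longrightarrow\ \mathbf x\in A_c\ \Longrightarrow\ \Delta_c(\mathbf x)\le Q\varepsilon .$$

At scale $\varepsilon$ we measure deficits in units of $\varepsilon/Q$ and truncate them:

$$\phi_c(\mathbf x)=\min\{Q,\ Q\Delta_c(\mathbf x)/\varepsilon\}.$$

**Lemma 2** *Let a filter at scale $\varepsilon$ and a set $E$ be given by layered diagrams of width at most $\omega\ge2$. In time $T\,(P\omega^{Kr})^{O(1)}(NQ)^{O(d)}$ one can list $R\subseteq E$ such that each $\mathbf x\in E$ has an $\mathbf x'\in R$ with $|\phi_c(\mathbf x)-\phi_c(\mathbf x')|\le1$ for all $c$.*

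This running time does not depend on $\varepsilon$. Now fix a class $c$.

**Definition 4** *A node $D$ in layer $k$ **fits** a prefix $\mathbf u$ of length $k$ **within** $(a,b)$ if, for all suffixes $\mathbf v$,*

$$\phi_c(\mathbf{uv})\le a\ \Longrightarrow\ D\text{ accepts }\mathbf v\ \Longrightarrow\ \phi_c(\mathbf{uv})\le b .$$

Decreasing $a$ or increasing $b$ weakens this condition. The procedure `test`$(D,\mathbf u,a,b)$ applies Lemma 2 to the sets $\{\mathbf{uv}:D\text{ accepts }\mathbf v\}$ and $\{\mathbf{uv}:D\text{ rejects }\mathbf v\}$. It succeeds if $\phi_c\le b$ on the first list and $\phi_c>a$ on the second. Lemma 2 gives

$$D\text{ fits }\mathbf u\text{ within }(a,b)\ \Longrightarrow\ \text{the test succeeds}\ \Longrightarrow\ D\text{ fits }\mathbf u\text{ within }(a-1,b+1).\tag{2}$$

## 5 From Coarse Filters to Exact ODDs

Let $\delta\le1/2$ be a power of two. Put $\ell=\lceil\log_2(3K^2M/\delta)\rceil$, and let $Q$ be the least power of two with

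$$Q\ge16(m+1)K\ell^2/\delta .$$

The algorithm starts from the trivial filter at scale $1$. It uses the filter at scale $\varepsilon$ to build one at scale $\varepsilon/Q$, and continues until only zero deficits survive. Each filter is built afresh, with its predecessor used only for testing. This keeps the sizes from multiplying across scales.

By (2), reusing a node loses one unit of accuracy. We therefore give each layer its own tolerance.

**Definition 5** *A **window** is a pair of integers $(a,b)$ with $0\le a<b\le Q$. A **nest** is a sequence of windows $(a_0,b_0),\dots,(a_m,b_m)$ with $a_{k+1}\ge a_k+2$ and $b_{k+1}\le b_k-2$.*

Algorithm 2 builds one set of the new filter from a nest, and stops if a layer needs more than $\beta^2$ nodes. Algorithm 1 then bans the window of that layer and tries another nest. It doubles the *budget* $\beta$ only when no nest is left.

**Algorithm 1** `compile`

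**input:** classifier, threshold $t$, ordered blocks, split tree, and $\delta$

**output:** the reduced ODD of $F_t$

```
ε ← 1;  β ← 2;  A_1, …, A_K ← the set of all instances
while Qε ≥ 2^(−N) do
    for each class c do
        banned ← {}
        repeat
            if every nest has a banned window then
                β ← 2β;  banned ← {}
            choose a nest with no banned window; empty all caches
            A'_c ← build(empty prefix)
            if layer k overflowed then add (a_k, b_k) to banned
        until no overflow occurred
    (A_1, …, A_K) ← (A'_1, …, A'_K);  ε ← ε/Q
return reduced ODD of x ↦ (first c with x ∈ A_c, or ⊥ if none)
```

**Algorithm 2** `build`$(\mathbf u)$

**input:** a prefix $\mathbf u$ of length $k$

**output:** a node in layer $k$, unless an overflow aborts the recursion

```
if k = m then
    return 1-sink if φ_c(u) ≤ a_m, and 0-sink otherwise
for each node D in cache k do
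    if test(D, u, a_k, b_k) then return D
if cache k holds β² nodes then abort: layer k overflows
D ← new node with x-child build(ux), for each state x of block k+1
add D to cache k
return D
```

The size of a cache is controlled by exact ODDs at slightly shifted thresholds, which the algorithm never constructs. Let $e_c$ be the $c$-th unit vector.

**Definition 6** *Fix a budget $\beta$, a class $c$ and a scale $\varepsilon$. An index $i\in\{0,\dots,Q-1\}$ is **cheap** if $W(t-\tau(\varepsilon/Q)e_c)\le\beta$ for some $\tau\in(i,i+1]$. The budget is **sufficient** if at least $4(m+1)$ indices are cheap for every class and every scale $\varepsilon\in\{1,Q^{-1},Q^{-2},\dots\}$.*

**Lemma 3** *Run Algorithm 2 on the empty prefix, with empty caches and a filter at scale $\varepsilon$.*

1. *If it completes, the resulting set $A'_c$ satisfies $\Delta_c(\mathbf x)\le\varepsilon/Q\Rightarrow\mathbf x\in A'_c\Rightarrow\Delta_c(\mathbf x)<\varepsilon$ for all instances $\mathbf x$.*
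2. *If $a_k$ and $b_k-1$ are cheap, then layer $k$ does not overflow.*

The function $W$ can change sharply with the threshold. However, we need only a few cheap indices at each scale, and most thresholds have them. Call $t$ a *random $f$-bit threshold* if its coordinates are independent uniform multiples of $2^{-f}$ in $[0,1)$. For $K=2$, we also allow $t=(\theta,1-\theta)$ with $\theta$ drawn in this way.

**Lemma 4** *Let $f\ge\ell+\log_2Q$. For a random $f$-bit threshold $t$, the budget $2W(t)$ is sufficient with probability at least $1-\delta$.*

The required precision is $O(\log(KM/\delta))$ bits. We can now state our main result.

**Theorem 1** *Given a split tree of dimension $d$ and spread $r$, Algorithm 1 always returns the reduced ODD of $F_t$. Its running time is*

$$T\cdot P^{O(1)}\cdot(N/\delta)^{O(d)}\cdot(2S)^{O(Kr)},$$

*with absolute constants in the exponents, in each of the following senses.*

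*(a) For every threshold $t$, the bound holds with $S=\max\{S(t'):\|t'-t\|_\infty\le\delta\}$.*

*(b) For every classifier and every $f\ge\ell+\log_2Q$, the bound holds with $S=S(t)$ for all but a $\delta$ fraction of the $f$-bit thresholds.*

At bounded treewidth, inference takes polynomial time. Proposition 1 then gives the following.

**Corollary 1** *Fix $w$ and $q$. Classifiers of treewidth $w$ with at most $q$ states per variable can be compiled exactly, in time polynomial in $N$, $1/\delta$ and the size of the reduced ODD, for all but a $\delta$ fraction of thresholds. This holds for the order of Proposition 1, and for any order whose path can be added to the moral graph while keeping the treewidth bounded.*

The theorem does not require a margin between the threshold and the posteriors. Consider fair bits $X_1,\dots,X_n$ and a hidden chain $H_n\to\dots\to H_1$ of bit pairs, started from $(0,0)$. Variable $H_i$ adds $X_i$ to the first bit modulo two, and overwrites the second bit by $X_i$ with probability $1/2$. The class is $1$ when the bits of $H_1$ differ. The posterior is $z=\sum_i2^{-i}x_i$ on instances of even parity and $1-z$ on the others, so every $\theta$ is within $O(2^{-n})$ of a posterior.

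An ODD for this classifier only has to track the parity and compare $z$ with $\theta$ and $1-\theta$. Hence $S=O(n)$ for all $\theta$, and Theorem 1(a) gives polynomial time at every threshold. In contrast, the only block ordering with binary separators has a single block, for which $P=2^n$.

### Narrow Split Trees

For narrow trees the reuse test can be made exact, and the number of classes leaves the exponent.

**Theorem 2** *Given a narrow split tree of spread $r$, the reduced ODD of $F_t$ can be computed in time $T\,(NP)^{O(1)}(2S(t))^{O(r)}$, for every threshold and any number of classes.*

The proof keeps extreme likelihood ratios, an idea that underlies both equivalence intervals and the 2U algorithm (Fagiuoli and Zaffalon 1998). The theorem covers multi-class classifiers on block orderings. For these, Shih, Choi, and Darwiche (2019) left an efficient equivalence test to future work and proved the bound $O(PT+M)$. By the construction in Proposition 1, it also covers two-class networks of bounded treewidth without hidden variables.

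## 6 Lower Bounds

We finally show that the exceptional thresholds in Theorem 1(b) cannot be removed, and that its dependence on $\delta$ cannot be substantially improved. The randomized Exponential Time Hypothesis (ETH) asserts that, for some $\lambda>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{\lambda n})$.

**Theorem 3** *Consider two-class classifiers of treewidth two, with binary features as blocks and split trees of spread one.*

*(a) Unless P = NP, no algorithm computes the reduced ODD in time polynomial in $N$ and $S(t)$, even for $d=3$ and $\theta=1/2$.*

*(b) Under the randomized ETH, there is a constant $\kappa>0$ such that for no fixed $d\ge3$ can the guarantee of Theorem 1(b) be met in time $\delta^{-\kappa d}\,\mathrm{poly}(N,S(t))$.*

Theorems 2 and 3(a) place the boundary for output-polynomial compilation at all thresholds between binary and ternary separators.

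## 7 Conclusion

We showed that classifiers of bounded treewidth and cardinality can be compiled in time polynomial in the size of their reduced ODDs, at all but a small fraction of thresholds. The exceptions disappear for binary separators and, unless P = NP, are unavoidable for ternary ones. Our results are theoretical and concern a given feature order. It remains open whether the dependence on the output can be made nearly linear, and whether the restriction on the order can be lifted.

## Appendix: Proofs

We use two facts about precision. Let $L$ be the product of the denominators of all network parameters, and let $L'$ be the corresponding product for $t$. Then $LL'\le2^N$. First, the probability of every event is a multiple of $1/L$. Second, and in consequence, two unequal scores of the same instance differ by at least $2^{-N}$.

**Proof of Proposition 1** Root the decomposition at a bag containing $C$. Attach each feature, as a new leaf, to a bag containing it. Duplicate bags until every node has at most two children. Let $\mathbf H_\nu$ be the bag at $\nu$.

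In the moral graph, this bag separates the features attached below $\nu$ from $C$ and the remaining features. Since $Pr$ factorizes over the moral graph, the bag splits off the features below $\nu$. Now delete the nodes with no feature below them, and bypass the nodes with one child. The result is a split tree, and it has spread one for the left-to-right order of its leaves.

Suppose that the decomposition covers the edges $X_iX_{i+1}$. If exactly one endpoint of such an edge is below $\nu$, then an endpoint lies in $\mathbf H_\nu$. There are at most $2(w+1)$ such edges. A set with $r$ maximal runs creates at least $2r-2$ of them, so $r\le w+2$. □

**Proof of Lemma 1** A *fragment* at a tree node $\nu$ chooses one diagram edge for each block below $\nu$, so that the edges chosen for consecutive blocks meet. It spells an instantiation $\mathbf y$ of those blocks. Its *ends* are the first and last diagram nodes of each maximal run, so there are at most $\omega^{2r}$ choices of ends. In an accepting path, replacing a fragment by another with the same ends gives an accepting path.

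*Construction.* We compute a list $R_\nu$ of fragments at each node, from the leaves upward. At a leaf we list all of its at most $P\omega$ edges. At an internal node, the *candidates* are the fragments formed from one member of each child's list. At the root we keep all accepting paths so obtained, and their instances form $R$. At the other internal nodes we prune the candidates as follows.

Compute $\alpha(\mathbf y)$ for each candidate, using at most $d$ inference calls. Group the candidates by their ends and by the values $\lfloor\log_2\alpha_{\mathbf h}(\mathbf y)\rfloor$ for all $\mathbf h$, with $\log_20=-\infty$. There are at most $\omega^{2r}(N+2)^d$ groups.

In each group, find members $\mathbf y_1,\dots,\mathbf y_j$, with $j\le d$, whose vectors are a basis for the span of the group and satisfy

$$\alpha(\mathbf y)=\sum_i\lambda_i(\mathbf y)\,\alpha(\mathbf y_i),\qquad|\lambda_i(\mathbf y)|\le2,$$

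for every member $\mathbf y$. To do so, start from any basis of members. While some $|\lambda_i(\mathbf y)|>2$, replace $\mathbf y_i$ by $\mathbf y$. To bound the number of replacements, fix $j$ coordinates onto which the span projects injectively. The absolute determinant of the basis in these coordinates lies between $L^{-j}$ and $1$, and each replacement more than doubles it. There are thus at most $Nd$ replacements.

Put $\zeta=\eta/(2dm)$. In each group, keep one member for each occurring tuple $(\lfloor(\lambda_i(\mathbf y)+2)/\zeta\rfloor)_i$. Then

$$|R_\nu|\le\omega^{2r}(N+2)^d(8dm/\eta+1)^d .$$

Since $d,m\le N$, the time bound follows.

*One replacement.* Consider an accepting path that spells $\mathbf{yz}$ and whose fragment $\mathbf y$ at $\nu$ is a candidate. Let $\mathbf y'$ be the member kept with the same group and tuple. All members $\tilde{\mathbf y}$ of the group have $\tilde{\mathbf y}\mathbf z\in A$. By (1), the numbers $Pr(\tilde{\mathbf y},\mathbf z)$ are either all zero, or all positive and within a factor of two of one another. So the replacement preserves whether the instance is possible.

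In the positive case, (1) also shows that

$$\Lambda(\tilde{\mathbf y})=Pr(\tilde{\mathbf y},\mathbf z)\,\bigl(g(\tilde{\mathbf y}\mathbf z)-g(\mathbf{yz})\bigr)$$

is a linear function of $\alpha(\tilde{\mathbf y})$. As $\Lambda(\mathbf y)=0$,

$$|\Lambda(\mathbf y')|\le\zeta\sum_i|\Lambda(\mathbf y_i)|\le\zeta d\cdot2Pr(\mathbf y',\mathbf z)\cdot\mathrm{osc}_A(g).$$

Dividing by $Pr(\mathbf y',\mathbf z)$ gives $|g(\mathbf y'\mathbf z)-g(\mathbf{yz})|\le(\eta/m)\,\mathrm{osc}_A(g)$.

*All replacements.* Start from the path of $\mathbf x\in A$, and visit the pruned nodes, children before parents. On reaching $\nu$, the current fragment at $\nu$ is a candidate, since changes below one child do not affect the edges below the other. Replace it as above. After at most $m$ replacements we reach a member of $R$. The replacements do not depend on $g$, and their errors sum to at most $\eta\,\mathrm{osc}_A(g)$. □

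**Proof of Lemma 2** For each $J\subseteq\{1,\dots,K\}$, let $E_J$ consist of the $\mathbf x\in E$ with $\{c:\mathbf x\in A_c\}=J$. This set has a diagram of width at most $\omega^{K+1}$. Apply Lemma 1 to each $E_J$ with $\eta=1/(2Q^2)$, and let $R$ be the union of the lists. Since $2^K\le\omega^K$, this takes the stated time.

Let $\mathbf x'$ represent $\mathbf x\in E_J$. If they are impossible, or if $c\notin J$, then $\phi_c$ equals $Q$ on both. Otherwise, note that on possible instances of $E_J$ every class of maximum score belongs to $J$. On these instances,

$$\Delta_c=\max_{c'\in J}(s_{c'}-s_c),\qquad|s_{c'}-s_c|=|\Delta_c-\Delta_{c'}|\le Q\varepsilon\quad(c'\in J).$$

Each $s_{c'}-s_c$ is a linear combination of posteriors plus a constant, and its oscillation on $E_J$ is at most $2Q\varepsilon$. Its values at $\mathbf x$ and $\mathbf x'$ therefore differ by at most $\varepsilon/Q$. The same holds for the maximum $\Delta_c$, so $\phi_c$ changes by at most one. □

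**Proof of Lemma 3** We show two statements by downward induction on $k$:

- a node *returned* for $\mathbf u$ in layer $k$ fits $\mathbf u$ within $(a_k-1,b_k+1)$;
- a node *created* for $\mathbf u$ in layer $k<m$ fits $\mathbf u$ within $(a_k+1,b_k-1)$.

The first statement is immediate for sinks, and follows from (2) for reused nodes. By induction, a created node fits within $(a_{k+1}-1,b_{k+1}+1)$. By Definition 5, this implies both statements for it.

The root is a created node, so it fits within $(1,Q-1)$. This is part 1.

For part 2, let $0<\tau\le Q$, and let $G_\tau$ be the set of instances assigned class $c$ at threshold $t-\tau(\varepsilon/Q)e_c$. This shift raises the score of $c$ by $\tau\varepsilon/Q$ and leaves the other scores unchanged. Hence

$$\phi_c(\mathbf x)<\tau\ \Longrightarrow\ \mathbf x\in G_\tau\ \Longrightarrow\ \phi_c(\mathbf x)\le\tau .$$

Choose $\tau\in(a_k,a_k+1]$ and $\tau'\in(b_k-1,b_k]$ that witness cheapness. The *signature* of a prefix $\mathbf u$ of length $k$ is the pair of sets $\{\mathbf v:\mathbf{uv}\in G_\tau\}$ and $\{\mathbf v:\mathbf{uv}\in G_{\tau'}\}$. There are at most $\beta^2$ signatures.

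Suppose that $D$ was created for $\mathbf u$, and that $\mathbf u'$ has the same signature. For every $\mathbf v$,

$$\phi_c(\mathbf u'\mathbf v)\le a_k\Rightarrow\mathbf u'\mathbf v\in G_\tau\Rightarrow\mathbf{uv}\in G_\tau\Rightarrow\phi_c(\mathbf{uv})\le a_k+1\Rightarrow D\text{ accepts }\mathbf v,$$

$$D\text{ accepts }\mathbf v\Rightarrow\phi_c(\mathbf{uv})\le b_k-1\Rightarrow\mathbf{uv}\in G_{\tau'}\Rightarrow\mathbf u'\mathbf v\in G_{\tau'}\Rightarrow\phi_c(\mathbf u'\mathbf v)\le b_k .$$

So $D$ fits $\mathbf u'$ within $(a_k,b_k)$, and the test succeeds by (2). Each call in layer $k$ finishes before the next one begins. The prefixes for which the cache search fails therefore have distinct signatures. An overflow would require $\beta^2+1$ such prefixes. □

**Proof of Lemma 4** Put $\gamma=2^{-\ell}$ and $\beta=2W(t)$.

*Scales $\varepsilon\le\gamma$.* Fix a possible instance and two classes. Their scores are within $\gamma$ of each other with probability at most $2\gamma+2^{-f}\le3\gamma$. The probability that this happens for some instance and pair is at most $3\gamma MK^2/2\le\delta/2$. If it does not happen, shifting one coordinate of $t$ by at most $\gamma$ leaves $F_t$ unchanged. All indices are then cheap at these scales. (Gap estimates of this kind are standard in smoothed analysis; see Beier and Vöcking 2006.)

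*Scales $\varepsilon>\gamma$.* There are at most $\ell$ of these. Fix one, and fix a class $c$. We first reduce to a single random number $y$.

- For independent coordinates, condition on all but $t_c$, and put $y=t_c$.
- For $t=(\theta,1-\theta)$, put $y=2\theta$ if $c=1$, and $y=2(1-2^{-f}-\theta)$ if $c=2$.

In each case there is a fixed function $\hat W$ with $W(t-\rho e_c)=\hat W(y-\rho)$ for all $\rho\ge0$. In the second case this holds because the decision function depends only on $t_1-t_2$. The number $y$ is uniform on a grid of step $2^{-f}$ in $[0,1)$, or of step $2^{1-f}$ in $[0,2)$.

Cut this range into half-open segments of length $\varepsilon$, and cut each segment into $Q$ equal cells. The cell length is a power of two greater than $\gamma/Q\ge2^{-f}$, so all cells have equal probability. Give each grid point $y'$ the color $\lfloor\log_2\hat W(y')\rfloor$. Since $1\le\hat W\le M$, there are at most $\ell$ colors.

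For each segment and color, mark the lowest $8(m+1)$ cells of the segment that contain that color, or all such cells if there are fewer. Then $y$ lies in a marked cell with probability at most $8(m+1)\ell/Q$.

If the cell of $y$ is unmarked, then $8(m+1)$ lower cells of its segment each contain a point $y'$ of the same color as $y$. Each such point has $\hat W(y')<2\hat W(y)=\beta$, and gives a value $\tau=(y-y')Q/\varepsilon$ in $(0,Q)$. The points whose values lie in one interval $(i,i+1]$ belong to at most two cells. Thus at least $4(m+1)$ indices are cheap.

Summing over classes and these scales, the failure probability is at most $8(m+1)K\ell^2/Q\le\delta/2$. □

**Proof of Theorem 1** *Correctness.* Finite deficits are at most $2\le Q$, so the initial sets form a filter at scale $1$. By Lemma 3(1), each round produces a filter at the next scale, and this filter contains no impossible instance. At termination $Q\varepsilon<2^{-N}$, while positive deficits are at least $2^{-N}$. Hence $A_c=\{\mathbf x:\Delta_c(\mathbf x)=0\}$, and the returned function is $F_t$. Its reduced ODD is obtained by taking the product of the $K$ diagrams, expanding each node into a decision tree over its block, and reducing.

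*The budget.* Suppose that the current budget is sufficient. Taking every second cheap index gives $i_0<\dots<i_{2m+1}$ with gaps of at least two. The windows

$$(a_k,b_k)=(i_k,\ i_{2m+1-k}+1),\qquad0\le k\le m,$$

form a nest. By Lemma 3(2), none of them is ever banned, in whichever layer it is tried. So a sufficient budget is never doubled. Sufficiency is preserved by increasing the budget. Therefore, if $\beta_0\ge1$ is sufficient, then $\beta\le2\beta_0$ throughout.

For (a), the first $4(m+1)$ indices at any scale correspond to shifts of at most $4(m+1)/Q\le\delta$. Thus $\beta_0=S$ is sufficient, which also proves termination on every input. For (b), Lemma 4 gives $\beta_0=2W(t)\le2S(t)$. In both cases $\beta\le4S$.

*Time.* There are $O(N)$ rounds. For each round, class and budget there are at most $Q^2+1$ attempts, since each overflow bans a new window. Finding a nest is a path search in an acyclic graph on at most $Q^2$ windows. An attempt makes at most $1+P\beta^2$ calls to Algorithm 2, and each call runs at most $\beta^2$ tests. A test applies Lemma 2 twice with $\omega=\beta^2+1$, and evaluates $\phi_c$ on the resulting lists. Finally, $K$, $m$ and $\log_2M$ are at most $N$, so $Q=(N/\delta)^{O(1)}$. Multiplying these quantities gives the bound. □

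**Proof of Theorem 2** Let $A$ have a diagram of width at most $\omega\ge2$. We first compute, in time $T(NP\omega^r)^{O(1)}$, a list $R\subseteq A$ with the following property: for each label $o$, if $F_t$ equals $o$ throughout $R$, then it equals $o$ throughout $A$.

Use the construction of Lemma 1 with a different pruning rule. Write $\mathbf H_\nu=\mathbf E\cup\{H\}$, where $\mathbf E$ consists of features and $H$ is binary. If there is no such $H$, use a dummy variable that is always $0$. For each choice of ends and each instantiation $\mathbf e$, form the group of candidates that have these ends and are compatible with $\mathbf e$. Associate with each member the vector

$$\alpha^{\mathbf e}(\mathbf y)=\bigl(Pr(\mathbf y,\mathbf e,H{=}0),\ Pr(\mathbf y,\mathbf e,H{=}1)\bigr).$$

These vectors lie in the nonnegative quadrant, so at most two of them generate the cone of the group. Keep those members, and also one member with the zero vector if there is one. At most $3d\omega^{2r}$ fragments remain.

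Consider an accepting path $\mathbf{yz}$ in which $\mathbf y$ is a candidate, and let $\mathbf e$ be the value that the path gives to $\mathbf E$. Every member $\tilde{\mathbf y}$ of the corresponding group satisfies

$$Pr(c,\tilde{\mathbf y},\mathbf z)=\sum_{h\in\{0,1\}}\alpha^{\mathbf e}_h(\tilde{\mathbf y})\,Pr(c,\mathbf z\mid\mathbf e,h).$$

So the vector $(Pr(c,\mathbf y,\mathbf z))_c$ is a combination, with positive coefficients, of the corresponding vectors for one or two kept members.

The vectors that receive a given label are closed under such combinations. For $\bot$ they form the set $\{0\}$, and for a class they are defined by strict and weak homogeneous linear inequalities. Hence, if $F_t(\mathbf{yz})\ne o$, some kept member $\mathbf y'$ has $F_t(\mathbf y'\mathbf z)\ne o$. Making these replacements from the leaves upward proves the property of $R$.

A node $D$ computes $F_t(\mathbf u\,\cdot)$ exactly when, for each of the $K+1$ labels $o$, the function $F_t$ equals $o$ throughout $\{\mathbf{uv}:D(\mathbf v)=o\}$. We can now test this exactly. Run Algorithm 2 once with this test and no budget, returning the sink $F_t(\mathbf u)$ in layer $m$. The nodes of a layer compute distinct subfunctions of $F_t$, so there are at most $W(t)$ of them. Thus $O(PW(t)^2)$ tests suffice, each with $\omega\le W(t)+1$. Expanding the blocks and reducing completes the compilation. □

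**Proof of Theorem 3** We use the standard device of tracking a sum and its square by a matrix product. Put $g=d-2$. Take $\mathbf a_1,\dots,\mathbf a_n,\mathbf b\in\mathbb N^g$ with $\mathbf b\ne0$, and write $\mathbf s(\mathbf x)=\sum_ix_i\mathbf a_i$ for $\mathbf x\in\{0,1\}^n$. We construct a classifier with

$$Pr(1\mid\mathbf x)=\frac12-\frac{\|\mathbf s(\mathbf x)-\mathbf b\|^2}{2\|\mathbf s(\mathbf x)+\mathbf b\|^2}.\tag{3}$$

Let $\psi(\mathbf s)$ be the column vector $(1,\mathbf s,\|\mathbf s\|^2)$ of length $d$. For each $\mathbf a\in\mathbb N^g$, expanding $\|\mathbf s+\mathbf a\|^2$ gives a nonnegative integer matrix $\Gamma(\mathbf a)$ with $\psi(\mathbf s+\mathbf a)=\Gamma(\mathbf a)\psi(\mathbf s)$. Put $\xi_1=(0,2\mathbf b,0)$ and $\xi_2=(\|\mathbf b\|^2,\mathbf 0,1)$. Using variables $H_0,\dots,H_n$ with $d$ states, define

$$Pr(c,\mathbf h,\mathbf x)\ \propto\ \xi_c[h_0]\ \prod_{i=1}^n\Gamma(x_i\mathbf a_i)[h_{i-1},h_i]\ \cdot\psi(\mathbf 0)[h_n].$$

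Summing out $\mathbf h$ gives weight $2\langle\mathbf b,\mathbf s\rangle$ to class 1 and weight $\|\mathbf s\|^2+\|\mathbf b\|^2$ to class 2. Their sum is $\|\mathbf s+\mathbf b\|^2>0$, and (3) follows.

This distribution is that of a network $C\to H_0\to\dots\to H_n$ in which $X_i$ has parents $H_{i-1}$ and $H_i$. To obtain the parameters, put $\mu_n=\psi(\mathbf 0)$ and $\mu_{i-1}=(\Gamma(\mathbf 0)+\Gamma(\mathbf a_i))\mu_i$. Then

$$Pr(c,h_0)\propto\xi_c[h_0]\mu_0[h_0],\qquad Pr(x_i,h_i\mid h_{i-1})=\frac{\Gamma(x_i\mathbf a_i)[h_{i-1},h_i]\,\mu_i[h_i]}{\mu_{i-1}[h_{i-1}]}.$$

The chain rule yields the conditional probability tables in polynomial time, with arbitrary rows for parent states of probability zero. The moral graph has treewidth two. Since $H_k$ splits off $X_{k+1},\dots,X_n$, there is a split tree of dimension $d$ and spread one.

*(a)* Take $g=1$ and an instance of Subset Sum. By (3), it has no solution exactly when the reduced ODD at $\theta=1/2$ is the single sink for class 2. Run the supposed compiler for the time it is allowed when $S=1$, and answer "no solution" exactly when it returns that sink. This decides Subset Sum in polynomial time.

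*(b)* Consider systems of $k$ equations, each requiring a sum of at most three Boolean variables to equal one. There is a linear-size reduction from 3-SAT to this problem (Schaefer 1978). By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), the randomized ETH therefore gives a constant $\lambda_0>0$ such that the problem has no bounded-error algorithm with running time $O(2^{\lambda_0k})$.

Divide the equations into $g$ groups of size at most $j=\lceil k/g\rceil$. Use the left sides in each group as the base-four digits of one coordinate of $\mathbf s(\mathbf x)$, and the right sides as the digits of the same coordinate of $\mathbf b$. No carries occur, so $\mathbf x$ solves the system exactly when $\mathbf s(\mathbf x)=\mathbf b$. Moreover, $\|\mathbf s(\mathbf x)+\mathbf b\|^2\le4g\,16^j$.

Let $\rho$ be the largest power of two that is at most $1/(8g\,16^j)$. By (3), the maximum posterior of class 1 is $1/2$ if the system is solvable, and at most $1/2-\rho$ otherwise. Put $\delta=\rho/4$ and $f=\ell+\log_2Q$. Draw $\theta$ uniformly from the $f$-bit numbers in $(1/2-\rho,1/2]$. These make up a $\rho$ fraction of all $f$-bit thresholds, so $\theta$ is exceptional with probability at most $1/4$.

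The time-limited procedure from (a) now decides the system with error at most $1/4$. Since $1/\delta\le1024g\,2^{4k/g}$ and $d\le3g$, its running time for fixed $d$ is $2^{12\kappa k}\,\mathrm{poly}(k)$. Taking $\kappa=\lambda_0/13$ gives a contradiction. □
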